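# The Price of Conditioning in Two-Sided Market Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Shaikh and Toulis (2025) test the sharp null of no total effect in a buyer–seller experiment by permuting blocks of pairs. Larger blocks keep more data but leave fewer assignments to permute. We show that every conditional randomization test faces this trade-off, and we find its exact asymptotic cost.

Suppose that outcomes are Gaussian and independent across the $IJ$ pairs, with variance $\sigma^2$ and constant total effect $\tau$. Let $h=\tau\sqrt{IJ}/(2\sigma)$. For every design, conditioning mechanism and statistic, a fixed power at level $\alpha\to0$ requires $h\ge(1-o(1))\log(1/\alpha)/\kappa$. Here $\kappa\approx0.354$ is the largest capacity per unit amplitude of the binary-input Gaussian channel. If many conditional $p$-values are merged by a rule valid under arbitrary dependence, the bound holds with $\sqrt{2/\pi}$ in place of $\kappa$. For a class of sequential, outcome-dependent tests it holds with $\sqrt{2\log2}$.

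In large markets with balanced complete randomization and a constant baseline mean, the first two constants are attained. In that setting Zhong's unconditional test, which is also finite-sample valid, needs only $h$ of order $\sqrt{\log(1/\alpha)}$. Conditioning then multiplies the required number of pairs by a factor of order $\log(1/\alpha)$.

## 1 Introduction

A two-sided experiment randomizes buyers and sellers separately and records an outcome for each buyer–seller pair (Johari et al., 2022; Bajari et al., 2023). The total effect compares a pair's outcome when both members are treated with its outcome when neither is. The null of no total effect is silent about pairs with one treated member, so Fisher's randomization test does not apply directly. The standard remedy is to condition on a set of focal units and a set of assignments for which the null is sharp (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022).

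Liu, Shaikh and Toulis (2025), henceforth LST, do this with disjoint $k\times k$ blocks. They identify a trade-off in the choice of $k$ and resolve it by a heuristic. In their simulations the block test can fall well behind a conservative Wald test: with 150 units on each side, the powers are 43% and 98%. It is not clear from their analysis whether a better conditioning event, statistic or design could close the gap.

In this paper, we determine how far such changes can go in the Gaussian model of those simulations. Write $\ell=\log(1/\alpha)$. The table gives the signal strength $h$ needed for any fixed power in $(0,1)$. It assumes balanced complete randomization and a constant baseline mean, with $I,J\to\infty$ first and then $\alpha\to0$.

| Class of finite-sample valid tests | Required $h$, to first order | Result |
|---|---|---|
| Conditional tests | $\ell/\kappa\approx2.82\,\ell$ | Theorems 3.1, 3.2 |
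| Merged conditional tests | $\sqrt{\pi/2}\,\ell\approx1.25\,\ell$ | Theorem 4.1 |
| Sequential conditional tests | between $\ell/\sqrt{2\log2}$ and $\ell/\kappa$ | Theorem 4.2 |
| Pairwise test of Zhong (2024) | $\sqrt{12\,\ell}$ | Proposition 5.1 |

The lower bounds in the first three rows come from inequalities that hold for every design and every market size. The results have three consequences in this setting.

1. The LST test is first-order optimal among all conditional tests once its blocks have the right shape and size.
2. Repeating it on the same data with fresh random blocks, and paying a full Bonferroni correction, divides the required number of pairs by about five. No other merging rule does better to first order.
3. All three conditional classes are less efficient than a known unconditional test, by a factor that grows without bound as $\alpha\to0$.

The obstruction is simple. A useful focal pair forces its buyer and seller to change treatment together. Any conditioning event therefore splits the market into groups that move as a whole. With $m$ equal groups, at most $m$ bits of randomization remain, and the groups contain a fraction $1/m$ of the pairs. On the logarithmic scale, the evidence is thus at most about $\min\{m\log2,\ h^2/(2m)\}$. This is $O(h)$ for every $m$, whereas the full data carry evidence of order $h^2$.

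This paper adds to the literature on the power of randomization tests under interference. Puelz et al. (2022, Theorem 3) give a lower bound on the power of a given conditional test, and LST apply it to blocks. Yanagi and Sei (2022), building on Krieger et al. (2020), compute the power of the difference in means for equicorrelated sets of assignments. Liu and Zhong (2026) analyze particular conditional tests in switchback experiments, and they note that a small reference set puts a floor under the $p$-value. These results concern specified tests, while ours optimize over all of them. Gao et al. (2026) prove a worst-case impossibility theorem for all specification tests of exposure mappings, which does not compare conditional with unconditional tests. Masoero et al. (2026), Sudijono et al. (2026) and Tian et al. (2026) develop large-sample inference for two-sided designs. We know of no earlier sharp power limit for the whole class of conditional tests in these designs.

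Our tools come from information theory. Theorem 3.1 uses the change of measure familiar from channel coding converses (Polyanskiy et al., 2010), and $\kappa$ is analogous to the capacity per unit cost of Verdú (1990). Mutual information also governs the growth of model-X e-values (Grünwald et al., 2024). Theorem 4.1 uses a maximal leakage inequality (Esposito et al., 2021). What is new is the reduction of the two-sided problem to a Gaussian channel with a budget on total amplitude, the matching constructions, and the extensions to merged and sequential tests.

Section 2 gives the setup. Section 3 treats a single conditional test, and Section 4 treats merged and sequential tests. Section 5 makes the comparison with an unconditional test, and Section 6 concludes. Proofs are in the Appendix.

## 2 Setup and Notation

There are $I$ buyers and $J$ sellers. The assignment $W=(W^B,W^S)\in\{0,1\}^I\times\{0,1\}^J$ is drawn from a known design $p$, which is arbitrary unless we say otherwise. Following LST, each pair has four potential outcomes, and we observe $Y_{ij}=Y_{ij}(W^B_i,W^S_j)$.

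**Hypothesis 2.1 (Total effect).** $H_0^{\rm total}$: $Y_{ij}(1,1)=Y_{ij}(0,0)$ for all $i,j$.

A test is *finite-sample valid* at level $\alpha$ if it rejects with probability at most $\alpha$ for every fixed schedule of potential outcomes that satisfies $H_0^{\rm total}$.

Under an assignment $w$, a pair has one of three *types*. It is *concordant* if $w_i^B=w_j^S$, and otherwise its type is $(1,0)$ or $(0,1)$. The null says precisely that a pair's outcome depends on $w$ only through its type. The framework of Basse et al. (2019) therefore takes the following form.

**Definition 2.1 (Conditional test).** A conditioning event $\mathcal C=(\mathcal U,\mathcal W)$ is drawn from a known mechanism $p(\mathcal C\mid W)$. Here $\mathcal W$ is a set of assignments containing $W$, and $\mathcal U$ is a set of focal pairs, each of which has the same type under all $w\in\mathcal W$. A level-$\alpha$ conditional test rejects with probability $\phi(W,Y_{\mathcal U};\mathcal C)$, where

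$$
\sum_{w}p(w\mid\mathcal C)\,\phi(w,y;\mathcal C)\le\alpha\qquad\text{for all }\mathcal C\text{ and }y. \tag{1}
$$

The definition allows any statistic of the focal outcomes, Monte Carlo $p$-values, and random tie-breaking. It includes the biclique tests of Puelz et al. (2022) and the block test of LST.

We evaluate power under the following model, which contains the alternative in the sharp-null simulations of LST.

**Assumption 2.1 (Gaussian alternative).** The vectors of potential outcomes are independent across pairs and independent of $W$. Moreover, $Y_{ij}(z,z')\sim N(\mu_{ij}(z,z'),\sigma^2)$, with $\mu_{ij}(1,1)-\mu_{ij}(0,0)=\tau>0$ for all $i,j$.

Power is averaged over the potential outcomes, the assignment and the analyst's own randomization. Our upper bounds on power use only Assumption 2.1, and they hold even if the analyst knows all its parameters. Our constructions also use the next assumption.

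**Assumption 2.2 (Balanced design and constant baseline).** $I$ and $J$ are even. A uniformly random half of each side is treated, independently across the two sides. The mean $\mu_{ij}(0,0)$ is the same for all pairs.

Throughout, logarithms are natural, $G$ is a standard normal variable, $z_q=\Phi^{-1}(q)$, and

$$
\theta=\frac{\tau}{2\sigma},\qquad h=\theta\sqrt{IJ},\qquad \ell=\log\frac1\alpha .
$$

For a given effect size, $h^2$ is proportional to the number of pairs.

**Definition 2.2 (Detection threshold).** Suppose that Assumptions 2.1 and 2.2 hold. For a class $\mathcal T$ of tests, $h_{\mathcal T}(\alpha,\beta)$ is the infimum of those $h$ for which some level-$\alpha$ tests in $\mathcal T$ have power with limit inferior at least $\beta$, as $I,J\to\infty$ with $h$ fixed.

## 3 Main Results

### 3.1 A power limit for all conditional tests

Define

$$
\Psi(s)=\log2-E\log\bigl(1+e^{-2s(s+G)}\bigr),\qquad \kappa=\max_{s>0}\frac{\Psi(s)}{s}.
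$$

Thus $\Psi(s)$ is the mutual information between a uniform sign $\xi$ and $s\xi+G$, which is the capacity of the binary-input Gaussian channel at amplitude $s$. Lemma A.1 shows that the maximum is attained at some $s^*$ and that $\kappa\le\log2/\sqrt3<0.4002$. Numerically, $\kappa\approx0.354$ and $s^*\approx1.3$. No proof uses these two approximations.

Let $\mathrm{kl}(\beta,\alpha)=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha}$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, with any design and any $I,J$. Let $\beta$ be the power of a level-$\alpha$ conditional test.*

*(a) If $\beta\ge\alpha$, then $\mathrm{kl}(\beta,\alpha)\le\kappa h$.*

*(b) For every $x>0$, we have $\beta\le\alpha e^{\kappa h+x}+2h/x^2$.*

Part (a) is informative at conventional levels, as Section 5 shows. Part (b) implies that the power tends to zero if $\alpha\to0$ and $h\le(1-\varepsilon)\ell/\kappa$ for a fixed $\varepsilon>0$.

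### 3.2 Attaining the limit with blocks

The following procedure is the LST test, with square blocks replaced by blocks that have the shape of the market.

**Procedure 3.1 (Rectangular block test).** Fix an even $m\le\min(I,J)$. Let $a=\lfloor I/m\rfloor$ and $b=\lfloor J/m\rfloor$.

1. Draw uniformly at random $m/2$ disjoint sets of $a$ treated buyers and $m/2$ disjoint sets of $b$ treated sellers. Pair them in order to form $m/2$ blocks. Do the same among the controls. Let $\mathcal U$ be the union of the $m$ blocks.
2. Let $\mathcal W$ consist of the $\binom m{m/2}$ assignments that treat half of the blocks, leave the other half in control, and agree with $W$ on the remaining units.
3. For $w\in\mathcal W$, let $T(w)$ be the mean observed outcome in the blocks treated by $w$, minus the mean in the other blocks.
4. The $p$-value is the fraction of $w\in\mathcal W$ with $T(w)\ge T(W)$. Reject if it is at most $\alpha$.

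Under the balanced design, all $w\in\mathcal W$ are equally likely, and each produces $(\mathcal U,\mathcal W)$ with the same probability. Hence $p(\cdot\mid\mathcal C)$ is uniform on $\mathcal W$, and (1) holds.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(a) Let $s=\theta\sqrt{ab}$ and $\Delta=m\Psi(s)-\ell-\log(m+1)$. If $\Delta>0$, then Procedure 3.1 has power at least $1-2ms/\Delta^2$.*

*(b) For every $\beta\in(0,1)$, the threshold of the class of conditional tests satisfies*

$$
\lim_{\alpha\to0}\frac{h_{\rm cond}(\alpha,\beta)}{\log(1/\alpha)}=\frac1\kappa .
$$

*The same limit holds if only Procedure 3.1 is allowed.*

So unequal blocks, other focal sets, non-uniform conditioning and other statistics give no first-order gain. Since Theorem 3.1 covers every design, a different design gives none either.

**Remark 3.1 (Block size).** The optimal number of blocks is $m\sim\ell/\Psi(s^*)$, which does not depend on $\tau$ or $\sigma$. At the detection threshold, each block then has $\sqrt{ab}\approx2s^*\sigma/\tau$, roughly $2.7\sigma/\tau$. The simulations of LST have $\sigma/\tau=10$, and their best block size is $k=25$. This is only a rough check, because their design treats one third of each side and their grid for $k$ is coarse.

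**Remark 3.2 (Block shape).** For square blocks, the sum in Lemma A.2(ii) is at most $\theta\min(I,J)$. Theorem 3.1 then holds with this quantity in place of $h$. Square blocks therefore cannot benefit from surplus units on the longer side of the market, while rectangular blocks can.

**Remark 3.3 (More than two sides).** Consider the same model with $d$ sides and $N$ tuples, where the null equates the all-treated and all-control outcomes. Put $h=\theta\sqrt N$. Hölder's inequality turns Lemma A.2(ii) into $\sum_c s_c^{2/d}\le h^{2/d}$. The proof of Theorem 3.1(a) then gives

$$
\mathrm{kl}(\beta,\alpha)\le\kappa_d\,h^{2/d},\qquad \kappa_d=\sup_{s>0}\Psi(s)/s^{2/d}<\infty .
$$

Conditional tests thus need $h$ of order at least $\ell^{d/2}$. This is the usual order for $d=1$, and each further side multiplies the bound on the number of tuples by a factor of order $\ell$.

## 4 Merged and Sequential Tests

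### 4.1 Merging many conditional tests

A single block test discards most of the data. It is natural to run many such tests and combine them.

**Definition 4.1 (Merged test).** Call $p_r$ a conditional $p$-value if, for every $t\in(0,1)$, rejecting when $p_r\le t$ is a level-$t$ conditional test. A level-$\alpha$ merging rule is a map $\psi:[0,1]^R\to[0,1]$ such that $E\psi(q_1,\dots,q_R)\le\alpha$ whenever $P(q_r\le t)\le t$ for all $r$ and $t$. A merged test rejects with probability $\psi(p_1,\dots,p_R)$, where $R$ is arbitrary and the $p_r$ are conditional $p$-values.

Examples are the Bonferroni rule, twice the median, and the averaging rules of Vovk and Wang (2020). Each $p_r$ may use its own conditioning mechanism and statistic.

**Theorem 4.1.** *(a) Under Assumption 2.1, with any design and any $I,J$, a level-$\alpha$ merged test has power at most $\alpha\exp(\sqrt{2/\pi}\,h)$.*

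*(b) Under Assumptions 2.1 and 2.2, for every $\beta\in(0,1)$,*

$$
\lim_{\alpha\to0}\frac{h_{\rm merge}(\alpha,\beta)}{\log(1/\alpha)}=\sqrt{\frac\pi2}.
$$

*The same limit holds if only Bonferroni combinations of independent repetitions of Procedure 3.1 are allowed.*

Merging therefore divides the required number of pairs by $2/(\pi\kappa^2)\approx5$, but it does not change the order in $\ell$. The optimal combination uses blocks that are too small for a single test to have power. It rejects if, in some repetition, every treated block has a larger mean than every control block. The number of repetitions is very large, so the construction serves to identify the limit and is not a practical recommendation.

### 4.2 Sequential and outcome-dependent conditioning

The analyst might instead reveal the assignment gradually, choose focal pairs in light of earlier outcomes, and accumulate evidence along the way. The next definition is modeled on conditional error functions (Proschan and Hunsberger, 1995), nested conditional tests (Zhang and Zhao, 2025), and interactive testing by betting (Duan et al., 2022).

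**Definition 4.2 (Sequential conditional test).** There are $N$ rounds, with $N$ arbitrary. In round $t$, a message $M_t$ is drawn from a countable set according to a known kernel $k_t(\cdot\mid W,H_{t-1})$, where $H_{t-1}$ is the history. The message may name one pair not named before, and in that case it must state the pair's true type. The history $H_t$ consists of $H_{t-1}$, the message, and the observed outcome of the named pair, if any.

Let $\pi_t(w)\propto p(w)\prod_{l\le t}k_l(M_l\mid w,H_{l-1})$. The analyst keeps error budgets $\alpha_0=\alpha$ and $\alpha_t=\alpha_t(H_{t-1},M_t)\ge0$ such that, for every history,

$$
\sum_w\pi_{t-1}(w)\sum_M k_t(M\mid w,H_{t-1})\,\alpha_t(H_{t-1},M)\le\alpha_{t-1}. \tag{2}
$$

The test rejects with probability $\min(\alpha_N,1)$.

Every conditional test has this form. The first message is $\mathcal C$, the next messages name the focal pairs, and the last message is $W$. The budget stays at $\alpha$ until the last round, when it becomes $\phi$.

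**Theorem 4.2.** *Every sequential conditional test is finite-sample valid. Under Assumption 2.1, with any design and any $I,J$, its power satisfies*

$$
\beta\le\alpha\exp\bigl(\sqrt{2\log2}\;h+x\bigr)+2h/x^2\qquad\text{for all }x>0 .
$$

*Consequently, under Assumptions 2.1 and 2.2, for fixed $\beta\in(0,1)$ and $\alpha\to0$,*

$$
\frac{1-o(1)}{\sqrt{2\log2}}\le\frac{h_{\rm seq}(\alpha,\beta)}{\log(1/\alpha)}\le\frac{1+o(1)}{\kappa}.
$$

## 5 Comparison with an Unconditional Test

It remains to show that the loss is caused by conditioning, and is not a cost of finite-sample validity itself. For this we specialize the pairwise imputation test of Zhong (2024). The test and its validity argument are Zhong's, and we add the power calculation.

**Procedure 5.1 (Pairwise test).** Let $F(w,w')$ be the set of pairs that have exposure $(1,1)$ under one of $w,w'$ and exposure $(0,0)$ under the other. Define

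$$
D(w,w')=\sum_{(i,j)\in F(w,w')}(2w_i^B-1)\,Y_{ij}(w_i^B,w_j^S).
$$

Let $W'$ be an independent draw from the design, and note that $D(W,W')$ involves only observed outcomes. Reject if $p_{\rm pair}=P\{D(W,W')\le0\mid W,Y\}$ is at most $\alpha/2$.

**Proposition 5.1.** *Procedure 5.1 is finite-sample valid at level $\alpha$. Under Assumptions 2.1 and 2.2, as $I,J\to\infty$ with $h$ fixed, its power converges to $\Phi(h/\sqrt2-\sqrt3\,z_{1-\alpha/2})$.*

For small $\alpha$, its threshold is therefore $h_{\rm pair}=\sqrt2(\sqrt3\,z_{1-\alpha/2}+z_\beta)\sim\sqrt{12\ell}$. Together with Theorem 3.2, this gives the ratio of the required numbers of pairs:

$$
\frac{h_{\rm cond}^2}{h_{\rm pair}^2}\sim\frac{\log(1/\alpha)}{12\kappa^2}\longrightarrow\infty .
$$

By Theorems 4.1 and 4.2, the corresponding ratios for merged and sequential tests are also of order $\log(1/\alpha)$.

Table 1 evaluates the formulas at fixed levels. As a benchmark it includes the $z$-test that compares all $(1,1)$ pairs with all $(0,0)$ pairs using the true $\sigma$. That test has threshold $\sqrt2(z_{1-\alpha}+z_\beta)$, but its validity relies on the Gaussian model. The last column uses Theorem 3.1(a) with the proved bound $\kappa\le\log2/\sqrt3$.

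**Table 1.** Signal strength $h$ needed for 80% power under Assumptions 2.1 and 2.2.

| $\alpha$ | $z$-test | Pairwise test, large markets | Every conditional test |
|---|---|---|---|
| $0.05$ | 3.52 | 5.99 | $\ge4.76$ |
| $0.01$ | 4.48 | 7.50 | $\ge7.96$ |
| $0.001$ | 5.56 | 9.25 | $\ge12.55$ |
| $10^{-6}$ | 7.91 | 13.17 | $\ge26.36$ |

At the 5% level, every conditional test needs at least 1.8 times as many pairs as the $z$-test. At that level the bound does not rank conditional tests against the pairwise test. At the 1% level, the pairwise test already needs fewer pairs than every conditional test.

## 6 Conclusion

Under independent Gaussian outcomes with a constant effect, the trade-off found by LST applies to every conditional randomization test of the total null. In large balanced markets with a constant baseline, their block test is first-order optimal in this class as $\alpha\to0$, provided the blocks are suitably shaped and sized. Merging improves the constant by an exactly known amount. Neither merging nor sequential conditioning restores the usual $\sqrt{\log(1/\alpha)}$ rate, although an unconditional test achieves it.

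We have not determined the sharp constant for sequential tests, and our bounds do not cover the merging of several sequential tests. Also, although the power limits allow arbitrary baseline means, we prove attainability and the gap in Section 5 only for a constant baseline. The size of the gap when unobserved buyer or seller effects dominate the pair-level noise is a separate question.

## Appendix A: Proofs of the Main Results

Unless stated otherwise, $P$ and $E$ refer to the law under Assumption 2.1. Let $u_i=2W_i^B-1$. For a concordant pair, define the standardized outcome

$$
X_{ij}=\{Y_{ij}-\mu_{ij}(0,0)-\tau/2\}/\sigma .
$$

Given $W$, these variables are independent, with $X_{ij}\sim N(\theta u_i,1)$.

We use the following change of measure twice. If $\Lambda=\log(dP/dQ)$ and $0\le\phi\le1$, then splitting on the event $\{\Lambda\le y\}$ gives

$$
E_P\,\phi\le e^{y}E_Q\,\phi+P(\Lambda>y)\qquad\text{for every }y. \tag{3}
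$$

### A.1 Two lemmas

**Lemma A.1.** *Let $\iota_s=\log2-\log(1+e^{-2s(s+G)})$, so that $E\iota_s=\Psi(s)$. Then $\operatorname{Var}(\iota_s)\le2s$. Moreover, $\Psi(s)/s$ attains its maximum on $(0,\infty)$, and $0<\kappa\le\log2/\sqrt3$.*

*Proof.* The derivative of $\iota_s$ with respect to $G$ is $2s/(1+e^{2s(s+G)})$. We use the Gaussian Poincaré inequality $\operatorname{Var}f(G)\le Ef'(G)^2$, together with $(1+e^y)^{-2}\le(1+e^y)^{-1}\le\frac12e^{-y/2}$. These give

$$
\operatorname{Var}(\iota_s)\le2s^2\,Ee^{-s(s+G)}=2s^2e^{-s^2/2}\le2s .
$$

The mutual information $\Psi(s)$ is at most the entropy of a sign, and at most the capacity of a Gaussian channel with power $s^2$. That is,

$$
\Psi(s)\le\min\{\log2,\ \tfrac12\log(1+s^2)\}.
$$

The positive continuous function $\Psi(s)/s$ therefore tends to zero at both $0$ and $\infty$, so it attains its maximum.

For $s\ge\sqrt3$, the first bound gives $\Psi(s)/s\le\log2/\sqrt3$. For $s\le\sqrt3$, the second bound gives the same conclusion, provided $\log(1+s^2)/(2s)$ is increasing on $(0,\sqrt3]$. Its derivative has the sign of $2y/(1+y)-\log(1+y)$ at $y=s^2$. This expression vanishes at $y=0$, increases on $[0,1]$, decreases afterwards, and is positive at $y=3$. It is therefore positive on $(0,3]$. ∎

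For the second lemma, fix a conditioning event $\mathcal C$. Form the bipartite graph on buyers and sellers whose edges are the concordant focal pairs. Let $E_1,\dots,E_m$ be the edge sets of the connected components that contain an edge, and put

$$
s_c=\theta\sqrt{|E_c|},\qquad Z_c=|E_c|^{-1/2}\sum_{(i,j)\in E_c}X_{ij}.
$$

**Lemma A.2.** *(i) Under each $w\in\mathcal W$, all units in component $c$ have the same treatment. Denote it by $\xi_c(w)\in\{-1,1\}$, with $1$ for treated.*

*(ii) $\sum_cs_c\le h$.*

*(iii) There is a probability law $\nu_{\mathcal C}$ for $Y_{\mathcal U}$ under which the $Z_c$ are independent standard normals, and with respect to which the law of $Y_{\mathcal U}$ given $\mathcal C$ and $W=w$ has density*

$$
f_w=\prod_c\exp\{s_c\,\xi_c(w)Z_c-s_c^2/2\}.
$$

*Proof.* Each edge is concordant under every $w\in\mathcal W$, so treatment is constant along paths. This proves (i).

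Suppose that component $c$ has $a_c$ buyers and $b_c$ sellers. Then $|E_c|\le a_cb_c$. The components are disjoint, so the Cauchy–Schwarz inequality gives $\sum_c\sqrt{a_cb_c}\le\sqrt{IJ}$. This proves (ii).

For (iii), let $\nu_{\mathcal C}$ make the focal outcomes independent, with $X_{ij}\sim N(0,1)$ on concordant pairs. Give each remaining focal pair its true law, which is the same for all $w\in\mathcal W$ because its exposure is fixed. Since $(W,\mathcal C)$ is independent of the potential outcomes, $f_w$ is the likelihood ratio for a Gaussian mean shift. ∎

### A.2 Proof of Theorem 3.1

**Step 1: A reference law.** Let $Q$ give $(W,\mathcal C)$ its true law. Given $(W,\mathcal C)$, let it draw $Y_{\mathcal U}$ from the density

$$
\bar f=\prod_c\cosh(s_cZ_c)\,e^{-s_c^2/2}
$$

with respect to $\nu_{\mathcal C}$. Under $Q$, the variables $W$ and $Y_{\mathcal U}$ are independent given $\mathcal C$. Hence (1) implies $E_Q\phi\le\alpha$.

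**Step 2: The likelihood ratio.** By Lemma A.2(iii),

$$
\Lambda=\log\frac{dP}{dQ}=\sum_c\bigl\{s_c\,\xi_c(W)Z_c-\log\cosh(s_cZ_c)\bigr\}. \tag{4}
$$

Under $P$, given $(W,\mathcal C)$, the variables $\xi_c(W)Z_c$ are independent with laws $N(s_c,1)$. The terms of (4) are then independent, and term $c$ has the law of $\iota_{s_c}$. Lemmas A.1 and A.2(ii) give

$$
E[\Lambda\mid W,\mathcal C]=\sum_c\Psi(s_c)\le\kappa h,\qquad \operatorname{Var}(\Lambda\mid W,\mathcal C)\le2h .
$$

**Step 3: Conclusion.** The data processing inequality gives $\mathrm{kl}(\beta,E_Q\phi)\le E\Lambda\le\kappa h$. The function $\mathrm{kl}(\beta,\cdot)$ is decreasing on $(0,\beta]$, and $E_Q\phi\le\alpha\le\beta$. This proves (a). For (b), apply (3) with $y=\kappa h+x$, and use Chebyshev's inequality conditionally on $(W,\mathcal C)$. ∎

### A.3 Proof of Theorem 3.2

**Part (a).** The components in Lemma A.2 are the $m$ blocks, and $s_c=s$ for each of them. The baseline is constant and $\sum_c\xi_c(w)=0$, so $T(w)$ is a fixed positive multiple of $\sum_c\xi_c(w)Z_c$. Using $\mathbb I\{y\ge0\}\le e^{sy}$ and $\binom m{m/2}\ge2^m/(m+1)$, we see that the $p$-value is at most

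$$
\frac{m+1}{2^m}\sum_{\xi\in\{-1,1\}^m}\exp\Bigl\{s\sum_c\bigl(\xi_c-\xi_c(W)\bigr)Z_c\Bigr\}=(m+1)e^{-\Lambda},
$$

with $\Lambda$ as in (4). The test therefore rejects whenever $\Lambda\ge\ell+\log(m+1)$. Since $\Lambda$ has mean $m\Psi(s)$ and variance at most $2ms$, Chebyshev's inequality gives (a).

**Part (b), lower bound.** Suppose that limiting power at least $\beta$ is attainable at $h$. Theorem 3.1(b) with $x=2\sqrt{h/\beta}$ gives

$$
\ell\le\kappa h+2\sqrt{h/\beta}+\log(2/\beta). \tag{5}
$$

Hence $\liminf_{\alpha\to0}h_{\rm cond}/\ell\ge1/\kappa$.

**Part (b), upper bound.** Fix $\varepsilon>0$, and take

$$
m=2\Bigl\lceil\frac{(1+\varepsilon)\ell}{2\Psi(s^*)}\Bigr\rceil,\qquad h=ms^* .
$$

As $I,J\to\infty$, we have $s\to s^*$, and the limit of $\Delta$ is at least $\varepsilon\ell-\log(m+1)$. By (a), the limiting probability of not rejecting is $O(1/\ell)$ as $\alpha\to0$. Also $h/\ell\to(1+\varepsilon)/\kappa$. Letting $\varepsilon\to0$ completes the proof. ∎

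### A.4 Proof of Theorem 4.1

**Part (a).** Put $\Gamma=\exp(\sqrt{2/\pi}\,h)$. For any level-$t$ conditional test, (1) and Lemma A.2 give

$$
E[\phi\mid\mathcal C]=\int\sum_wp(w\mid\mathcal C)\,\phi\,f_w\,d\nu_{\mathcal C}
\le t\int\max_{w\in\mathcal W}f_w\,d\nu_{\mathcal C}
\le t\prod_cEe^{s_c|G|-s_c^2/2}.
$$

Each factor equals $2\Phi(s_c)$, which is at most $1+\sqrt{2/\pi}\,s_c$. By Lemma A.2(ii), the product is at most $\Gamma$. Thus every conditional $p$-value satisfies $P(p_r\le t)\le\Gamma t$ under the alternative.

Now toss an independent coin. With probability $1/\Gamma$ set $q=(p_1,\dots,p_R)$, and otherwise set $q=(1,\dots,1)$. Then $P(q_r\le t)\le t$ for all $r$ and $t$. By the definition of a merging rule,

$$
\alpha\ge E\psi(q)\ge\Gamma^{-1}E\psi(p_1,\dots,p_R).
$$

This proves (a). It also gives the lower bound in (b), namely $h_{\rm merge}\ge\sqrt{\pi/2}\,(\ell+\log\beta)$.

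**Part (b), upper bound.**

*Step 1: The test.* Fix $s>0$, $\delta\in(0,s/2)$ and $\varepsilon>0$. Let $\lambda=\log\{2\Phi(s-2\delta)\}$, which lies in $(0,\log2)$. Set

$$
g=\Bigl\lceil\frac{(1+\varepsilon)\ell}{2\lambda}\Bigr\rceil,\qquad m=2g,\qquad h=ms,\qquad R=\Bigl\lfloor\alpha\binom mg\Bigr\rfloor .
$$

Since $\alpha2^m\ge e^{\varepsilon\ell}$ and $m=O(\ell)$, for small $\alpha$ we have $R\ge\alpha2^m/\{2(m+1)\}\ge1$. Run Procedure 3.1 with $R$ independent draws of the blocks, and reject if some $p$-value is at most $\alpha/R$.

Let $V_{rc}$ be the variable $\xi_c(W)Z_c$ in repetition $r$, where blocks $1,\dots,g$ are the treated ones. If $V_{rc}>0$ for all $c$, then $W$ is the unique maximizer of $T$ in that repetition. Its $p$-value is then $1/\binom mg\le\alpha/R$, so the test rejects.

*Step 2: The large-market limit.* Fix $\alpha$ and let $I,J\to\infty$. Given $W$ and all the blocks, the array $(V_{rc})$ is Gaussian, with common mean $\theta\sqrt{ab}\to s$. The entries for blocks $A\times B$ and $A'\times B'$ have covariance $|A\cap A'|\,|B\cap B'|/(ab)$.

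This covariance is zero for distinct blocks in one repetition, and for blocks with opposite treatments. For blocks with the same treatment in different repetitions, the overlaps are hypergeometric. Both $|A\cap A'|/a$ and $|B\cap B'|/b$ converge in probability to $1/g$, so the covariance converges in probability to $1/g^2$.

By bounded convergence of characteristic functions, $(V_{rc})$ converges in distribution to the array

$$
V^\infty_{rc}=s+\eta_{rc}+\begin{cases}G_+/g,&c\le g,\\ G_-/g,&c>g.\end{cases}
$$

Here $G_+$ and $G_-$ are standard normal. Each of the $2R$ vectors $(\eta_{rc})_{c\le g}$ and $(\eta_{rc})_{c>g}$ is centered Gaussian with covariance matrix $\mathrm{Id}_g-\mathbf 1\mathbf 1^\top/g^2$. All these variables and vectors are independent.

The event that some $r$ has all entries positive corresponds to an open set. By the portmanteau theorem, the limit inferior of the power is at least the probability of this event for $V^\infty$.

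*Step 3: One repetition.* Let $\eta$ be one of the $g$-dimensional vectors above, and let $G$ be independent of it. Then $\eta+\mathbf 1G/g$ has independent standard normal coordinates. Therefore

$$
\Phi(s-2\delta)^g=P\Bigl(\min_c\eta_c+G/g>-s+2\delta\Bigr)\le P\Bigl(\min_c\eta_c>-s+\delta\Bigr)+P(G>\delta g).
$$

The left side is at least $2^{-g}$. The last term is at most $e^{-\delta^2g^2/2}$, which is below $2^{-g-1}$ for small $\alpha$. It follows that

$$
P\Bigl(\min_c\eta_c>-s+\delta\Bigr)\ge\tfrac12\Phi(s-2\delta)^g .
$$

*Step 4: All repetitions.* Condition on $(G_+,G_-)$, and suppose that both are at least $-\delta g$. The repetitions are then independent. By Step 3, each has all $m$ entries positive with probability at least $\frac14\Phi(s-2\delta)^m$. The limit superior of the probability of not rejecting is thus at most

$$
2\Phi(-\delta g)+\exp\Bigl\{-\frac R4\Phi(s-2\delta)^m\Bigr\}\le2\Phi(-\delta g)+\exp\Bigl\{-\frac{e^{\varepsilon\ell}}{8(m+1)}\Bigr\}.
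$$

This tends to zero as $\alpha\to0$. Hence $\limsup_{\alpha\to0}h_{\rm merge}/\ell\le(1+\varepsilon)s/\lambda$. Let $\varepsilon,\delta\to0$ and then $s\to0$. The result follows because $s/\log\{2\Phi(s)\}\to\sqrt{\pi/2}$. ∎

### A.5 Proof of Theorem 4.2

**Step 1: Validity under a family of laws.** Call a law for $(W,H_N)$ *blind* if $W\sim p$, the messages follow the kernels $k_t$, and each revealed outcome is drawn from a distribution that depends only on $(H_{t-1},M_t)$. Under a blind law, the outcome factors cancel in Bayes' formula, so $\pi_t$ is the conditional law of $W$ given $H_t$. By (2), $(\alpha_t)$ is a supermartingale, and the test rejects with probability at most $\alpha$.

Under a fixed null schedule, each revealed outcome is determined by the named pair and its stated type. That law is blind, which proves finite-sample validity.

**Step 2: Early and late rounds.** Fix an integer $r\ge0$. Give a set of $a$ buyers and $b$ sellers the weight $\omega=\frac12(a/I+b/J)$. The whole market has weight one, and $ab\le IJ\omega^2$. Call the set *large* if $\omega>1/(r+1)$.

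Suppose that round $t$ names a concordant pair. Let $K_t$ be the component containing that pair, in the graph of concordant pairs named up to and including round $t$. Call the round *late* if $K_t$ is large, and *early* otherwise. Call a late round a *birth* if $K_t$ contains no pair named at an earlier birth. All these labels are functions of $(H_{t-1},M_t)$.

There are at most $r$ births. To see this, note that components only grow, so for $t'<t$ the set $K_{t'}$ is either contained in $K_t$ or disjoint from it. The sets $K_t$ at different births are therefore disjoint, and each has weight above $1/(r+1)$.

There are at most $IJ/(r+1)$ early rounds. The maximal sets among the early $K_t$ are disjoint, and together they contain every pair named in an early round. If their weights are $\omega_1,\omega_2,\dots$, the number of such pairs is at most $IJ\sum_l\omega_l^2\le IJ/(r+1)$.

**Step 3: Removing the early signal.** Under $P$, a newly named concordant pair $(i,j)$ has $X_{ij}\sim N(\theta u_i,1)$ given $(W,H_{t-1},M_t)$, because outcomes are independent across pairs. Define $P'$ in the same way as $P$, except that $X_{ij}\sim N(0,1)$ in early rounds.

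For $\zeta\in\{-1,1\}^r$, define $P^\zeta$ in the same way as $P'$, except that $X_{ij}\sim N(\theta\zeta_{n(t)},1)$ in a late round $t$. Here the births are numbered in order of occurrence, and $n(t)$ is the number of the first birth whose pair lies in $K_t$. Pairs of type $(1,0)$ or $(0,1)$ keep their true laws, which are determined by the message. Each $P^\zeta$ is therefore blind.

Treatment is constant on each component. So at any realization $(w,H_N)$, the density of $P'$ equals the density of $P^\zeta$ when $\zeta$ lists the treatments of the birth pairs under $w$, with any unused coordinates chosen arbitrarily. Hence $P'\le\sum_\zeta P^\zeta$ as measures. By Step 1, the test rejects under $P'$ with probability at most $2^r\alpha$.

**Step 4: Restoring the early signal.** Let $v=h^2/(r+1)$, and let $N_e$ be the number of early rounds. By Step 2, $\theta^2N_e\le v$. Summing over the pairs named in early rounds,

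$$
\log\frac{dP}{dP'}=\sum\theta u_i(X_{ij}-\theta u_i)+\frac{\theta^2N_e}2 .
$$

Under $P$, the sum is the final value of a mean-zero martingale for the filtration generated by $(W,H_t)$. Its variance is $\theta^2EN_e\le v$. Inequality (3) with $y=v/2+x$, together with Chebyshev's inequality, gives

$$
\beta\le\alpha\,2^re^{v/2+x}+v/x^2 .
$$

Let $\gamma=\sqrt{2\log2}$ and take $r=\lfloor h/\gamma\rfloor$. Then $r\log2\le\gamma h/2$ and $v\le\gamma h\le2h$, which proves the power bound.

The lower bound on $h_{\rm seq}$ follows as in (5), with $\gamma$ in place of $\kappa$. The upper bound follows from $h_{\rm seq}\le h_{\rm cond}$ and Theorem 3.2. ∎

### A.6 Proof of Proposition 5.1

**Validity.** Fix a null schedule. Then $D(w,w')=-D(w',w)$, so at least one of the two is nonpositive. Let $A$ be the set of assignments at which the test rejects. Since $W$ and $W'$ are independent and identically distributed,

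$$
p(A)^2\le2P\{W\in A,\ W'\in A,\ D(W,W')\le0\}\le2\,p(A)\cdot\frac\alpha2 .
$$

Hence $p(A)\le\alpha$.

**Power.** Fix $R$, and let $W'_1,\dots,W'_R$ be independent draws from the design. Write $F_r=F(W,W_r')$ and $D_r=D(W,W_r')$.

On each side of the market, $W'_r$ switches equally many treated and control units. Thus half of the pairs in $F_r$ are treated under $W$, and the constant baseline cancels from $D_r$. Given all the assignments, $(D_r)$ is Gaussian with means $\tau|F_r|/2$ and covariances $\sigma^2|F_r\cap F_{r'}|$.

By the law of large numbers for hypergeometric variables, $|F_r|/(IJ)\to1/8$ and $|F_r\cap F_{r'}|/(IJ)\to1/32$ in probability, for $r\ne r'$. Therefore

$$
\Bigl(\frac{D_r}{\sigma\sqrt{IJ/8}}\Bigr)_{r\le R}\ \Rightarrow\ \Bigl(\frac h{\sqrt8}+\frac G2+\frac{\sqrt3}2G_r\Bigr)_{r\le R},
$$

where $G,G_1,\dots,G_R$ are independent standard normals. It follows that

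$$
E\bigl[p_{\rm pair}^R\bigr]=P(D_1\le0,\dots,D_R\le0)\longrightarrow E\Bigl[\Phi\Bigl(-\frac{h/\sqrt2+G}{\sqrt3}\Bigr)^R\Bigr].
$$

This holds for every $R$, and the variables are bounded. By the method of moments, $p_{\rm pair}$ converges in distribution to $\Phi\{-(h/\sqrt2+G)/\sqrt3\}$. The limit has a continuous distribution, and it is at most $\alpha/2$ with probability $\Phi(h/\sqrt2-\sqrt3\,z_{1-\alpha/2})$. ∎
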